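# Exact Recovery of Full Rank Multi-Subspace Data from Gross Errors in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Data sampled from many low dimensional subspaces typically form a matrix of full rank. Robust Principal Component Analysis (R-PCA) cannot remove gross errors from such a matrix. By a theorem of Zhang, Lin, Zhang, and Gao, neither can the robust low rank representation models designed for multiple subspaces. We prove that the errors can nevertheless be removed in polynomial time. The errors are independent and arbitrarily large. They may affect any fraction below one half of the entries, which is optimal, or any fraction below one if their signs are symmetric. There may be polynomially many subspaces, with dimensions up to a small power of the ambient dimension. We assume no lower bound on their angles and no upper bound on their intersections. We require that the samples be well spread within each subspace and that every small set of samples span an incoherent subspace. For Gaussian samples with arbitrary covariances, *every* arrangement of such subspaces meets these conditions in most orthonormal bases. The algorithm corrects the data without determining the clusters.

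## 1 Introduction

Many collections of high dimensional data are close to a union of low dimensional subspaces. Examples include trajectories of several moving objects (Costeira and Kanade, 1998) and images of several faces (Basri and Jacobs, 2003). Tracking failures and occlusions corrupt some entries of almost every sample, at unknown positions. For one subspace, R-PCA removes such errors exactly and in polynomial time (Candès et al., 2011; Chandrasekaran et al., 2011). For $k$ subspaces of dimension $d$, its guarantee concerns the total rank, which is typically $kd$. The guarantee is lost once $kd$ reaches the ambient dimension, however small $d$ is.

Robust Low Rank Representation (R-LRR) and Robust Latent Low Rank Representation (R-LatLRR) were designed for multiple subspaces. Zhang et al. (2014) proved that both are equivalent to R-PCA. They accordingly recommended denoising first and clustering afterwards. Their theorem also shows that these models use only the sum of the subspaces, so they share the limitation of R-PCA. Yet in one experiment (their Section 5.1.4), corruptions were identified correctly in full rank data with a multi-subspace structure. They left the role of this structure open.

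We study the question behind that observation. *Can a polynomial time algorithm use the multi-subspace structure to correct gross errors when the data matrix has full rank?*

The obvious route is to cluster first and run R-PCA on each cluster. It requires the subspaces to be distinguishable through the errors, which fails when they are close to each other.

### 1.1 Our Contributions

We answer the question affirmatively for element-wise errors.

- We give a polynomial time algorithm that recovers the clean matrix under deterministic conditions on that matrix (Theorem 1). The conditions involve neither the total rank, nor the angles between subspaces, nor any condition number. To our knowledge, this is the first such guarantee for gross errors in full rank multi-subspace data.
- We verify the conditions for Gaussian samples from an arbitrary arrangement, after one random rotation of the whole space (Theorem 2). A number of samples per subspace far below the ambient dimension suffices. For independent subspaces, denoising followed by the Shape Interaction Matrix gives the exact clusters even at full rank (Corollary 1).

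The exponents in our bounds are large, and we do not propose the algorithm for practical use.

Section 2 discusses earlier work. Section 3 states the results, and Section 4 presents the algorithm together with the proofs. Section 5 treats particular error models and clustering.

## 2 Related Work

### 2.1 Notations and Naming Conventions

We observe $X=A_0+E_0\in\mathbb R^{m\times n}$. Table 1 lists our notation. Data vectors carry *normalized* norms, so that $|v|_1\le|v|_2\le|v|_\infty$. Unless stated otherwise, distances, unit vectors, and orthonormal bases refer to $|\cdot|_2$.

*Table 1: Main notations.*

| Notation | Meaning |
|---|---|
| $x_j,\ a_j,\ \epsilon_j$ | The $j$th columns of $X,\ A_0,\ E_0$, with entries $x_{uj},\ a_{uj},\ \epsilon_{uj}$ |
| $\langle v,w\rangle$ | $q^{-1}v^Tw$ for $v,w\in\mathbb R^q$ |
| $\lvert v\rvert_1,\ \lvert v\rvert_2,\ \lvert v\rvert_\infty$ | $q^{-1}\sum_u\lvert v_u\rvert,\ \ \langle v,v\rangle^{1/2},\ \ \max_u\lvert v_u\rvert$ |
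| $\lVert z\rVert_1,\ \lVert z\rVert_2$ | The usual, unnormalized vector norms |
| $\lVert M\rVert_\infty$ | Largest absolute value of an entry of $M$ |
| $\mathcal P_W,\ \mathcal P_W^\perp$ | Orthogonal projections onto $W$ and its complement |
| $e_u,\ \#P,\ \log$ | Standard basis vector, cardinality, natural logarithm |

### 2.2 Robust Principal Component Analysis and Equivalent Models

With a regularizer $f$ and $\lambda>0$, the original R-PCA problem is
$$\min_{A,E}\ \operatorname{rank}(A)+\lambda f(E),\quad\text{s.t.}\quad X=A+E.\tag{1}$$
R-LRR replaces $\operatorname{rank}(A)$ by $\operatorname{rank}(Z)$ and adds the constraint $A=AZ$. R-LatLRR uses $\operatorname{rank}(Z)+\operatorname{rank}(Z')$ and $A=AZ+Z'A$. Their relaxed versions use nuclear norms.

**Proposition 1** (Zhang et al., 2014). *A matrix $E$ is the error part of a minimizer of (1) if and only if it is the error part of a minimizer of any one of the original or relaxed R-LRR and R-LatLRR problems.*

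**Remark 1.** Suppose that $A_0$ has full rank and $f(E_0)>f(0)$. Then $(X,0)$ is strictly better than $(A_0,E_0)$ in (1). Hence none of these five models recovers $A_0$, even when solved to global optimality.

The convex relaxation of (1) corrects a constant fraction of randomly placed errors when $A_0$ is $\mu$-incoherent and has rank $O(\min\{m,n\}/(\mu\log^2\max\{m,n\}))$ (Candès et al., 2011). With random signs, the fraction may approach one (Ganesh et al., 2010). Liu and Li (2014) addressed the coherence caused by clusters, still at low total rank. The guarantees of Xu et al. (2012) and Liu et al. (2013) concern corrupted columns, with the other columns left clean.

### 2.3 Subspace Clustering with Corrupted Data

The guarantees for noisy clustering of Soltanolkotabi et al. (2014), Heckel and Bölcskei (2015), and Wang and Xu (2016) require separated subspaces. They concern the labels or the affinity graph rather than the clean entries. Charles et al. (2017) and Tsakiris and Vidal (2018) studied missing entries. The latter allow an $O(1/d)$ missing fraction for random subspaces.

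### 2.4 Other Models for High Rank Matrices

The closest earlier theorem is that of Eriksson et al. (2012), who complete a high rank multi-subspace matrix. There the positions of the unknown entries are given. Part of each cluster must be separated from the other subspaces, and the number of columns is exponential in $d$. Ongie et al. (2017) approach completion through polynomial features.

Fan and Chow (2020) proposed a non-convex kernel model for gross errors in high rank matrices. Their analysis counts degrees of freedom and does not give a polynomial time recovery algorithm.

## 3 Main Results – Exact Recovery without Low Rank

Fix integers $\kappa,\ell\ge2$ with $\kappa^\ell\ge mn$, and put
$$h=\lceil\log_2\ell\rceil,\qquad D=(2\kappa)^{2h+2},\qquad t=2D+1,\qquad\beta=\frac1{50\ell^2}.$$
In the main application, $\ell$ is a constant and $\kappa$ is a small power of $m$. The matrix $A_0$ is deterministic. We make four assumptions.

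**(A1) Union of subspaces.** The column indices have an unknown partition into *clusters*. Each cluster has at least $N$ columns, and these span a subspace of dimension at most $d$.

**(A2) Spread.** For every cluster $C$ and every $w\in\mathbb R^m$, all but at most $\beta\,\#C$ indices $j\in C$ satisfy
$$|\langle w,a_j\rangle|\ge\kappa^{-1}\max_{i\in C}|\langle w,a_i\rangle|.$$

**(A3) Local incoherence.** Every subspace $U$ spanned by at most $t$ columns of $A_0$ satisfies $\max_u\|\mathcal P_Ue_u\|_2^2\le\mu t/m$.

**(A4) Errors.** The entries of $E_0$ are independent, and for some $\gamma\in(0,\frac12]$,
$$\mathbb P(\epsilon_{uj}>0)\le\tfrac12-\gamma,\qquad\mathbb P(\epsilon_{uj}<0)\le\tfrac12-\gamma.\tag{2}$$

Condition (A2) concerns one cluster at a time and is invariant under invertible linear maps. Condition (A3) is the usual incoherence of a column space, imposed only on small sets of columns. In (A4), each entry may have its own distribution, which may depend on $A_0$.

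**Theorem 1** (Recovery at arbitrary rank). *Assume (A1)–(A4), and let $Q$ be an integer with*
$$Q\ge\max\{t,\ d,\ \mu,\ 1/\gamma\},\qquad\min\{m,N\}\ge Q^{72}.$$
*Given $X$, $\kappa$, $\ell$, $Q$, a positive number $\sigma_0\ge\|A_0\|_\infty$, and an integer $L\ge1$, Algorithm 3 returns a matrix $B$ with*
$$\|B-A_0\|_\infty\le2^{-L}\sigma_0$$
*with probability at least $1-Le^{-Q}$. Its running time is $L\cdot(mn)^{O(1)}$, with an absolute exponent.*

**Remark 2.** We count eigendecompositions, linear programs, and convex quadratic programs of polynomial size as polynomial time operations. The required $m$ and $N$ do not depend on $L$. If the entries of $A_0/\sigma_0$ are rationals with denominators at most $2^{L/2-1}$, then continued fraction rounding returns $A_0$ exactly.

**Theorem 2** (Every arrangement of subspaces). *For every $\alpha\ge1$ there is $c>0$ such that the following holds for all large $m$. Let $\Sigma_1,\dots,\Sigma_k$ be arbitrary positive semi-definite $m\times m$ matrices of rank at most $m^c$. Let $Y$ have $n\le m^\alpha$ independent columns, each drawn from one of the laws $\mathcal N(0,\Sigma_i)$, with at least $m^{1/\alpha}$ from each. Let $A_0=\Phi Y$, where $\Phi$ is an independent, uniformly random orthogonal matrix. Suppose that, given $A_0$, the errors satisfy (A4) with $\gamma\ge m^{-c}$.*

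*Then Algorithm 3, with parameters depending only on $\alpha$ and $m$, attains the accuracy in Theorem 1 with probability at least $1-3/n-L\exp(-m^c)$.*

**Remark 3.** The same rotation is applied to all subspaces, so it preserves their angles and intersections. The subspaces may agree in all but one dimension, form arbitrarily small angles, and together span $\mathbb R^m$.

## 4 Proofs of Main Results

The algorithm repeatedly improves an estimate of $A_0$. At the current accuracy, it covers each cluster by a subspace of moderate dimension, which may contain many clusters. It then learns the finer structure around that subspace from dual solutions of $\ell_1$ regressions. This reduces the average error in every column. Finally, a regression along each row turns the average bound into an entrywise bound.

Since $D\ge16\kappa^4$ and $D\ge4\ell^4\kappa^2$, the parameters satisfy
$$2+\kappa+\kappa\sqrt{2D}\le D<Q/2,\qquad Q\ge\max\{512,\ 8\kappa,\ 1/\beta,\ 100\log(mn)\}.\tag{3}$$
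We use these bounds throughout.

### 4.1 Three Basic Lemmas

The first lemma shows that combinations of fixed vectors with small coefficients cannot fit the errors.

**Lemma 1.** *Let $\epsilon\in\mathbb R^q$ have independent entries, all but at most one of which satisfy (2). Let $H$ be a fixed matrix with $q$ rows and at most $e^{2Q}$ columns, each with $|H_{:i}|_2\le1$. Put $\eta_q=46\sqrt{Q/q}$. With probability at least $1-e^{-2Q}$, every $z$ satisfies*
$$|\epsilon-Hz|_1-|\epsilon|_1\ \ge\ 2\gamma|Hz|_1-\eta_q\|z\|_1.$$

*Proof.* Let $\psi_u(s)=|s|$ if $\epsilon_u=0$, and $\psi_u(s)=-s\operatorname{sign}(\epsilon_u)$ otherwise. This function is 1-Lipschitz and positively homogeneous, and $\psi_u(s)\le|\epsilon_u-s|-|\epsilon_u|$.

For $s>0$ we have $\mathbb E\psi_u(s)=s(1-2\mathbb P(\epsilon_u>0))$, and symmetrically for $s<0$. So (2) gives $\mathbb E\psi_u(s)\ge2\gamma|s|$. At the exceptional coordinate, $\mathbb E\psi_u(s)\ge2\gamma|s|-2|s|$ and $|(Hz)_u|\le\sqrt q\,\|z\|_1$. Hence $\Psi(z)=q^{-1}\sum_u\psi_u((Hz)_u)$ satisfies
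$$\mathbb E\Psi(z)\ge2\gamma|Hz|_1-2q^{-1/2}\|z\|_1.$$

Let $\Gamma=\sup_{\|z\|_1\le1}|\Psi(z)-\mathbb E\Psi(z)|$, let $p=2Q$, and let $\xi$ be a vector of independent random signs. We apply symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), followed by Khintchine's inequality:
$$\|\Gamma\|_{L^p}\le2\Big\|\sup_{\|z\|_1\le1}\Big|\frac1q\sum_u\xi_u\psi_u((Hz)_u)\Big|\Big\|_{L^p}\le4\Big\|\max_i|\langle\xi,H_{:i}\rangle|\Big\|_{L^p}\le4e\sqrt{p/q}.$$
By Markov's inequality, $\Gamma\le4e^2\sqrt{p/q}$ with probability at least $1-e^{-p}$. Homogeneity extends the bound to all $z$. ∎

The next two lemmas give the forms of (A2) and (A3) that we need.

**Lemma 2.** *Let $C$ be a cluster, and let $C'\subseteq C$ with $\#C'>\beta\,\#C$. Every $a_j$ with $j\in C$ equals $\sum_{i\in C'}c_ia_i$ for some $c$ with $\|c\|_1\le\kappa$.*

*Proof.* Otherwise, separating $a_j$ from the set of these combinations gives $w$ with $\langle w,a_j\rangle>\kappa\max_{i\in C'}|\langle w,a_i\rangle|$. This contradicts (A2). ∎

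**Lemma 3.** *Let $W$ be any subspace of dimension at most $2D$, let $r'>0$, and let $u$ be a row index. There is $\theta^*\in W$ with $|\theta^*|_2\le Q$ such that*
$$|a_{uj}-\langle\theta^*,a_j\rangle|\le Qr'\quad\text{whenever }\operatorname{dist}(a_j,W)\le r'.$$

*Proof.* Let $J$ be the set of such $j$, and take $z\in\mathbb R^J$ with $\|z\|_1\le1$. Minimize $\|z'\|_1$ subject to
$$\sum_jz_j'\mathcal P_Wa_j=\sum_jz_j\mathcal P_Wa_j,\qquad\sum_jz_j'a_{uj}=\sum_jz_ja_{uj}.$$
There are at most $t$ independent equations, so some minimizer has at most $t$ non-zero entries. By (A3) and $\sqrt{\mu t}\le Q$,
$$\Big|\sum_jz_ja_{uj}\Big|\le Q\Big|\sum_jz'_ja_j\Big|_2\le Q\Big|\sum_jz_j\mathcal P_Wa_j\Big|_2+Qr'.$$
The minimax theorem now gives
$$\min_{\theta\in W,\,|\theta|_2\le Q}\ \max_{\|z\|_1\le1}\sum_jz_j\big(a_{uj}-\langle\theta,a_j\rangle\big)=\max_{\|z\|_1\le1}\Big(\sum_jz_ja_{uj}-Q\Big|\sum_jz_j\mathcal P_Wa_j\Big|_2\Big)\le Qr'.\qquad∎$$

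### 4.2 Covering the Clusters by Low Rank Pools

Call a set $T$ of column indices *balanced* if $\#(T\cap C)\ge\#C/(12\ell)$ for every cluster $C$. Algorithm 1 covers $T$ by overlapping, approximately low rank sets, which we call *pools*.

Its matrix $Z$ is a regularized Shape Interaction Matrix (Lu et al., 2012). The diagonal of $Z$ consists of ridge leverage scores (Alaoui and Mahoney, 2015). Controlling overlapping splits by their squared sizes comes from the multifilter of Diakonikolas et al. (2018).

> **Algorithm 1** (Splitting)
>
> **Input:** Vectors $(y_j)_{j\in T}$ and a radius $r>0$. Start with $P=T$.
>
> 1. Put $G=(\langle y_i,y_j\rangle)_{i,j\in P}$, $\tau=r^2\,\#P$, and $Z=G(G+\tau I)^{-1}$.
> 2. If $\max_jZ_{jj}\le D/\#P$, output $(P,W_P)$ and end this branch. Here $W_P$ is spanned by the eigenvectors of $w\mapsto\sum_{j\in P}\langle w,y_j\rangle y_j$ with eigenvalue at least $\tau$.
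> 3. Otherwise let $i$ maximize $Z_{ii}$. For $0\le s\le h$, put $P_s=\{j\in P:|Z_{ij}|\ge(2\kappa)^{-s}Z_{ii}\}$ and $\varphi_s=\#P_s/\#P$.
> 4. Choose $s<h$ with $\varphi_{s+1}^2\le\varphi_s$. Recurse on $P_{s+1}$ and on $P\setminus P_s$.

**Lemma 4.** *On any input, Algorithm 1 is well defined and outputs at most $n^2$ pools. Each pool $P$ has the following properties.*

*(a) $\dim W_P\le2D$, and $\operatorname{dist}(y_j,W_P)\le\sqrt{2D}\,r$ for all $j\in P$.*

*(b) For $\theta\in W_P$, the vector $v=(\langle\theta,y_j\rangle)_{j\in P}$ satisfies $|v|_2\le\sqrt{2D}\,|v|_1$ and $|v|_\infty\le2D|v|_1$.*

*If $T$ is balanced and $|y_j-a_j|_2\le r$ for all $j\in T$, then also:*

*(c) Every cluster $C$ has a pool $P$ with $\#(P\cap C)\ge\#C/(16\ell)>\beta\,\#C$.*

*Proof.* Since $0\preceq Z\preceq I$, we have $\sum_jZ_{ij}^2\le Z_{ii}$. In Step 3 this gives
$$\#P_h\le(2\kappa)^{2h}/Z_{ii}<(2\kappa)^{-2}\,\#P.\tag{4}$$
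If no $s$ were available in Step 4, then $\varphi_0<\varphi_h^{2^h}<(2\kappa)^{-2\ell}<1/n$. This is impossible because $i\in P_0$. Both children are non-empty proper subsets of $P$. Their squared sizes sum to at most $(\#P)^2$, because
$$\varphi_{s+1}^2+(1-\varphi_s)^2\le\varphi_s+(1-\varphi_s)=1.$$
So there are at most $n^2$ pools.

For (a) and (b), use the SVD to write $y_j=\sum_i\sqrt{\omega_i}\,V_{ji}w_i$, where the $w_i$ are orthonormal and $V^TV=I$. Then $Z_{jj}=\sum_i\frac{\omega_i}{\omega_i+\tau}V_{ji}^2$, so the stopping rule implies
$$\sum_{\omega_i\ge\tau}V_{ji}^2\le\frac{2D}{\#P},\qquad\sum_{\omega_i<\tau}\omega_iV_{ji}^2\le2Dr^2.$$
Summing the first inequality over $j$ bounds the dimension. The second is the distance bound. The vector $v$ in (b) lies in the span of the columns $V_{:i}$ with $\omega_i\ge\tau$. Hence $|v|_\infty^2\le2D|v|_2^2\le2D|v|_1|v|_\infty$, which gives both claims in (b).

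For (c), consider a split and put
$$w=Z_{ii}^{-1}\sum_{j\in P}[(G+\tau I)^{-1}]_{ji}\,y_j.$$
Then $\langle w,y_j\rangle=Z_{ij}/Z_{ii}$, and
$$|w|_2^2=\frac{[G(G+\tau I)^{-2}]_{ii}}{Z_{ii}^2}\le\frac1{\tau Z_{ii}}<\frac1{Dr^2}.$$
Therefore $|\langle w,y_j-a_j\rangle|\le(2\kappa)^{-h-1}$ for $j\in P$.

We follow $C$ down the recursion. If $C\cap P_s$ is empty, pass to $P\setminus P_s$, losing nothing. Otherwise some member $j_0$ of $C$ has $|\langle w,a_{j_0}\rangle|\ge(2\kappa)^{-s}-(2\kappa)^{-h-1}$. By (A2), all but $\beta\,\#C$ indices $j\in C\cap P$ then satisfy
$$|\langle w,y_j\rangle|\ge2(2\kappa)^{-s-1}-2(2\kappa)^{-h-1}\ge(2\kappa)^{-s-1}.$$
In this case pass to $P_{s+1}$, losing at most $\beta\,\#C$ members. By (4), the second case occurs at most $\ell$ times. Since $\frac1{12\ell}-\ell\beta\ge\frac1{16\ell}$, (c) follows. ∎

### 4.3 One Round of Refinement

As in the sample splitting of Jain et al. (2013), each round uses up fresh data, here three balanced groups of columns. Put $x_j^0=x_j$. For $1\le u\le m$, let $x_j^u$ be $x_j$ with its $u$th entry replaced by zero. The error vector $\epsilon_j^u=x_j^u-a_j$ satisfies the hypothesis of Lemma 1.

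For every unused column $j$ and every $0\le u\le m$, we keep an estimate $b_j^u\in\mathbb R^m$ of $a_j$. The estimates are *local* if each $b_j^u$ depends on $X$ only through $x_j^u$ and the columns already used. They are *$\sigma$-accurate* if $|b_j^u-a_j|_\infty\le\sigma$ for all such $j$ and $u$.

> **Algorithm 2** (Refinement)
>
> **Input:** Estimates $b_j^u$, a number $\sigma>0$, and disjoint unused groups $T,T',T''$. Put $\lambda=Q^{-34}$ and $r=Q^{-6}\sigma$.
>
> 1. Run Algorithm 1 on $(b_j^0)_{j\in T}$ with radius $\sigma$. Let $\mathcal W$ be the list of subspaces obtained.
> 2. For each $W\in\mathcal W$, initialize a matrix $H$ with an orthonormal basis of $W$. For each $j\in T'$ in turn, append to $H$ a solution $g_j$ of
> $$\max_g\ \langle g,\,x_j-\mathcal P_Wb_j^0\rangle,\quad\text{s.t.}\quad|g|_\infty\le1,\quad|\langle g,H_{:i}\rangle|\le\lambda\ \text{ for all }i.\tag{5}$$
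> Call the final matrix $H_W$.
> 3. For each unused $j\notin T\cup T'$ and each $0\le u\le m$, minimize $|x_j^u-v|_1$ over
> $$v=\mathcal P_Wb_j^u+H_Wz,\quad W\in\mathcal W,\quad\operatorname{dist}(b_j^u,W)\le(D+1)\sigma,\quad\|z\|_1\le Q^{20}\sigma.$$
> Clip the minimizer entrywise to within $\sigma$ of $b_j^u$, and call the result $y_j^u$.
> 4. For each row $1\le u\le m$, do the following.
>    - Run Algorithm 1 on $(y_i^u)_{i\in T''}$ with radius $r$. Keep the pools of size at least $Q^7$.
>    - For each kept pool $P$, let $\theta_P$ minimize $\sum_{i\in P}|x_{ui}-\langle\theta,y_i^u\rangle|$ over $\theta\in W_P$.
>    - For each unused $j\notin T\cup T'\cup T''$ and each $0\le u'\le m$, find a kept pool $P$ and $\bar y=\sum_{i\in P}c_iy_i^u$ with $\|c\|_1\le\kappa$ and $|\bar y-y_j^{u'}|_2\le(\kappa+1)r$. Set the $u$th entry of the new $b_j^{u'}$ to $\langle\theta_P,\bar y\rangle$.
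>
> **Output:** The new estimates. The groups $T,T',T''$ are now used.

Ties are broken by fixed rules, and an infeasible step returns zero. Thus all quantities are defined for every $X$.

The improvement comes from Step 2. The constraints in (5) make the vectors $g_j$ almost orthogonal, so few of them can correlate with a given $d$-dimensional subspace. By duality, the remaining columns of the corresponding cluster are fitted accurately.

**Proposition 2.** *Let $T,T',T''$ be fixed balanced groups, and let the input estimates be local. Then the output estimates are local. Outside an event of probability at most $(mn)^3e^{-2Q}$, if the input is $\sigma$-accurate, then the output is $(\sigma/Q)$-accurate.*

*Proof.* Locality follows from the description of the algorithm.

**The exceptional event.** Let $\nu_{W,j}$ be the unit vector along $\mathcal P_W^\perp a_j$, or zero if that vector vanishes. We apply Lemma 1 in three situations.

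(i) For $W\in\mathcal W$ and $j\in T'$, apply it to $\epsilon_j$ and $[H,\nu_{W,j}]$, where $H$ is the matrix in (5) when $j$ is processed. This matrix depends only on previously used columns, on $T$, and on earlier columns of $T'$.

(ii) For each pair $(j,u)$ in Step 3, apply it to $\epsilon_j^u$ and the concatenation of $[H_W,\nu_{W,j}]$ over $W\in\mathcal W$. This matrix does not depend on $x_j$. It has at most $n^2(2D+n+1)\le e^{2Q}$ columns.

(iii) For each row $u$ and kept pool $P$ in Step 4, let $\theta^*$ be the shortest vector provided by Lemma 3 for $W_P$ and $r'=Dr$. Put $\zeta=(\langle\theta^*,y_i^u\rangle-a_{ui})_{i\in P}$. Apply Lemma 1 to $(\epsilon_{ui})_{i\in P}$, with the matrix formed by a unit vector along $\zeta$ and an orthonormal basis of $\{(\langle\theta,y_i^u\rangle)_{i\in P}:\theta\in W_P\}$. By locality, neither $P$ nor this matrix depends on $(x_{ui})_{i\in T''}$.

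In each case the lemma applies after conditioning on the other entries of $X$. There are at most $n^3+n(m+1)+mn^2\le(mn)^3$ applications. From now on, assume that they all succeed and that the input is $\sigma$-accurate.

We record what (i) and (ii) give. Suppose that $\operatorname{dist}(a_j,W)\le(D+2)\sigma$. For the matrix $H$ in question, write
$$\Delta=\mathcal P_Wb_j^u+Hz-a_j=Hz+\mathcal P_W(b_j^u-a_j)-\mathcal P_W^\perp a_j.$$
This is a combination of the columns of $[H,\nu_{W,j}]$. Its coefficients have $\ell_1$ norm at most $\|z\|_1+(\sqrt{2D}+D+2)\sigma$. Since $m\ge Q^{72}$, we have $\eta_m\le\lambda/2$. Therefore
$$|\epsilon_j^u-\Delta|_1-|\epsilon_j^u|_1\ \ge\ 2\gamma|\Delta|_1-\tfrac\lambda2\big(\|z\|_1+Q\sigma\big).\tag{6}$$
Lemma 1 is uniform in the coefficients, so the dependence of $b_j^u$ on $\epsilon_j^u$ does not matter.

**Step 1.** Fix a cluster $C$. By Lemma 4(a), Lemma 4(c), and Lemma 2, some $W_C\in\mathcal W$ satisfies
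$$\operatorname{dist}(a_j,W_C)\le\kappa(1+\sqrt{2D})\sigma\le D\sigma\quad\text{for all }j\in C.\tag{7}$$

**Step 2.** Take $W=W_C$, and let $U=\operatorname{span}\{\mathcal P_W^\perp a_j:j\in C\}$. Its dimension is at most $d$. Problem (5) is the dual of
$$\min_z\ |x_j-\mathcal P_Wb_j^0-Hz|_1+\lambda\|z\|_1.$$
For $j\in T'\cap C$, let $z_j$ be a minimizer, and put $\Delta_j=\mathcal P_Wb_j^0+Hz_j-a_j$. Strong duality and (7) give
$$\begin{aligned}|\epsilon_j-\Delta_j|_1+\lambda\|z_j\|_1&=\langle g_j,\epsilon_j\rangle+\langle g_j,\mathcal P_W(a_j-b_j^0)\rangle+\langle g_j,\mathcal P_W^\perp a_j\rangle\\&\le|\epsilon_j|_1+\lambda\sqrt{2D}\,\sigma+D\sigma|\mathcal P_Ug_j|_2.\end{aligned}$$
Combining this with (6), we obtain
$$2\gamma|\Delta_j|_1+\tfrac\lambda2\|z_j\|_1\le Q\sigma\big(\lambda+\tfrac12|\mathcal P_Ug_j|_2\big).\tag{8}$$

The $g_j$ have norm at most one, and their pairwise inner products are at most $\lambda$ in absolute value. Any $1/\lambda$ of them therefore have a Gram matrix of operator norm at most 2, so they satisfy $\sum|\mathcal P_Ug_j|_2^2\le2d$. Hence fewer than $1/\lambda$ indices have $|\mathcal P_Ug_j|_2^2>2d\lambda$.

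Let $C'$ consist of the other indices in $T'\cap C$. Then $\#C'\ge\#C/(12\ell)-Q^{34}>\beta\,\#C$. On $C'$, the right side of (8) is at most $\frac12Q^2\sqrt\lambda\,\sigma=\frac12Q^{-15}\sigma$. Thus
$$|\Delta_i|_1\le\tfrac14Q^{-14}\sigma,\qquad\|z_i\|_1\le Q^{19}\sigma\qquad(i\in C').\tag{9}$$

**Step 3.** Let $j\in C$ be processed in this step. By Lemma 2, $a_j=\sum_{i\in C'}c_ia_i$ with $\|c\|_1\le\kappa$. Padding each $z_i$ with zeros, put
$$v^*=\sum_{i\in C'}c_i(a_i+\Delta_i)=\mathcal P_{W_C}\sum_ic_ib_i^0+H_{W_C}\sum_ic_iz_i.$$
We have $|\sum_ic_ib_i^0-b_j^u|_2\le(\kappa+1)\sigma$, and $H_{W_C}$ contains an orthonormal basis of $W_C$. So $v^*=\mathcal P_{W_C}b_j^u+H_{W_C}z^*$ with
$$\|z^*\|_1\le\kappa Q^{19}\sigma+\sqrt{2D}(\kappa+1)\sigma\le Q^{20}\sigma.$$
Together with (7), this shows that $v^*$ is feasible. By (9), $|v^*-a_j|_1\le\frac14Q^{-13}\sigma$.

The minimizer $v$ may use another subspace $W$, but feasibility forces $\operatorname{dist}(a_j,W)\le(D+2)\sigma$. Its loss is at most $|\epsilon_j^u|_1+|v^*-a_j|_1$. Hence (6) gives
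$$2\gamma|v-a_j|_1\le\tfrac14Q^{-13}\sigma+\lambda Q^{20}\sigma\le Q^{-13}\sigma.$$
The clipping box contains $a_j$. Therefore $|y_j^u-a_j|_1\le\frac12Q^{-12}\sigma$ and $|y_j^u-a_j|_\infty\le2\sigma$. Since $C$ was arbitrary,
$$|y_j^u-a_j|_2\le Q^{-6}\sigma=r\quad\text{for all }(j,u)\text{ in Step 3}.\tag{10}$$

**Step 4.** By (10) and Lemma 4(c), for every row each cluster has a pool containing a $1/(16\ell)$ fraction of it. That pool is kept, since $N/(16\ell)\ge Q^7$. Lemma 2 and (10) then show that the required $P$ and $\bar y$ exist. It remains to show that *every* admissible choice gives an accurate entry.

Fix a row $u$ and a kept pool $P$. Take $\theta^*$ and $\zeta$ from (iii), and put $\delta=Q^2r$. By Lemma 3,
$$|a_{uj}-\langle\theta^*,y\rangle|\le Q(D+\kappa+2)r\le\delta\tag{11}$$
whenever $\operatorname{dist}(a_j,W_P)\le Dr$ and $|y-a_j|_2\le(\kappa+2)r$. By Lemma 4(a) and (10), this applies to each pair $(a_i,y_i^u)$ with $i\in P$. So $|\zeta|_\infty\le\delta$.

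Let $v=(\langle\theta_P-\theta^*,y_i^u\rangle)_{i\in P}$ and $\epsilon=(\epsilon_{ui})_{i\in P}$. The residuals of $\theta_P$ and $\theta^*$ are $\epsilon-v-\zeta$ and $\epsilon-\zeta$. Also $\eta_{\#P}\le Q^{-2}\le\gamma/(2D)$. Optimality of $\theta_P$, application (iii), and Lemma 4(b) give
$$\delta\ge|\epsilon-v-\zeta|_1-|\epsilon|_1\ge2\gamma(|v|_1-\delta)-\eta_{\#P}(2D|v|_1+\delta)\ge\gamma|v|_1-2\delta.\tag{12}$$
Thus $|v|_\infty\le2D|v|_1\le3Q^2\delta$.

Now let $\bar y$ be admissible for $(j,u')$. Then $|\bar y-a_j|_2\le(\kappa+2)r$. By Lemma 4(a) and (3),
$$\operatorname{dist}(a_j,W_P)\le(\kappa+2+\kappa\sqrt{2D})r\le Dr.$$
So (11) applies to $(a_j,\bar y)$, and
$$|a_{uj}-\langle\theta_P,\bar y\rangle|\le\delta+\kappa|v|_\infty\le Q^3\delta=\sigma/Q.\qquad∎$$

### 4.4 The Complete Algorithm

Proposition 2 consumes columns, so it can be applied only a limited number of times. To reuse them, we adapt the shift-and-round device of Saks and Zhou (1999). A sufficiently accurate estimate rounds to the same matrix as $A_0$ does. The rounded estimate therefore belongs to a short list that does not depend on $E_0$.

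> **Algorithm 3** (Recovery)
>
> **Input:** $X,\kappa,\ell,Q,\sigma_0,L$.
>
> Assign each column independently and uniformly to one of the groups $T_1,\dots,T_{6\ell}$. Put $B=0$. For $s=0,\dots,L-1$, put $\sigma=2^{-s}\sigma_0$ and do the following.
>
> 1. Mark all columns unused, and set every $b_j^u$ to $B_{:j}$. For $i=1,\dots,\ell$, run Algorithm 2 with accuracy $Q^{1-i}\sigma$ and groups $T_{3i-2},T_{3i-1},T_{3i}$. Put $\hat B_{:j}=b_j^0$ for the remaining columns.
> 2. Repeat Step 1 with the groups in reverse order. This defines the other columns of $\hat B$.
> 3. Among the grids $\sigma(\mathbb Z+\frac i{mn+1})$, $0\le i\le mn$, choose one at distance more than $\sigma/(16mn)$ from every entry of $\hat B$. Obtain the new $B$ by moving each entry of $\hat B$ to the midpoint of its grid cell.
>
> **Output:** $B$.

*Proof* **(Theorem 1).** By the Chernoff bound, all groups are balanced except with probability at most $6\ell n\exp(-N/(48\ell))\le\frac12e^{-Q}$. Fix such a partition.

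Suppose first that iteration $s$ starts from a *fixed* matrix $B$ with $\|B-A_0\|_\infty\le\sigma$. The initial estimates are then local and $\sigma$-accurate. By Proposition 2, except with probability $2\ell(mn)^3e^{-2Q}$,
$$\|\hat B-A_0\|_\infty\le Q^{-\ell}\sigma\le\frac\sigma{16mn}.\tag{13}$$

Distinct grids are more than $\sigma/(8mn)$ apart. Each entry of $\hat B$ therefore rules out at most one grid, so Step 3 finds one. Under (13), corresponding entries of $\hat B$ and $A_0$ lie in the same cell of that grid. Thus the new $B$ is the rounding of $A_0$ itself.

Let $\mathcal B_0=\{0\}$. Let $\mathcal B_{s+1}$ consist of the roundings of $A_0$ to the $mn+1$ grids of iteration $s$, using half-open cells. These sets are deterministic, and every member of $\mathcal B_s$ is within $2^{-s}\sigma_0$ of $A_0$. The probability that (13) fails for some $s<L$ and some starting matrix in $\mathcal B_s$ is at most
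$$L(mn+1)\cdot2\ell(mn)^3e^{-2Q}\le L(mn)^6e^{-2Q}\le\tfrac12Le^{-Q}.$$
Outside this event, induction shows that iteration $s$ starts in $\mathcal B_s$. So the output lies in $\mathcal B_L$.

Each call of Algorithm 2 solves $O(m^2n^3)$ eigenvalue problems, linear programs, and convex quadratic programs of polynomial size. There are $2\ell L\le mL$ calls, which gives the running time. ∎

### 4.5 Arbitrary Arrangements of Subspaces

*Proof* **(Theorem 2).** Choose a constant $\ell$ so large that $c=(1+\alpha)/\ell$ satisfies $(2h+2)c\le1/(100\alpha)$. Put $\kappa=\lceil m^c\rceil$, $d=\lfloor m^c\rfloor$, $N=\lceil m^{1/\alpha}\rceil$, and $Q=t$. Then $\kappa^\ell\ge mn$ and $m^c\le Q=O(m^{1/(100\alpha)})$. So $\min\{m,N\}\ge Q^{72}$ for large $m$. It remains to verify (A2), and (A3) with $\mu\le Q$.

Within a cluster, write $a_j=M\chi_j$, where $M$ is fixed given $\Phi$ and the $\chi_j\sim\mathcal N(0,I_d)$ are independent. Put $R=\sqrt d+2\sqrt{\log n}$. With probability at least $1-1/n$, all $\|\chi_j\|_2\le R$. For large $m$ we have $\kappa\ge4R/\beta$.

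Take a $\beta/(4R)$-net of the Euclidean unit sphere in $\mathbb R^d$ with at most $(3\kappa)^d$ points. For a net point $\omega$, we have $\mathbb P(|\omega^T\chi_j|<\beta/2)\le\beta/2$. By Hoeffding's inequality, except with probability
$$n(3\kappa)^d\exp(-\beta^2N/2)\le1/n,$$
at most a $\beta$ fraction of each cluster satisfies $|\omega^T\chi_j|<\beta/2$, for each net point. On these events, for every unit $\omega$, all but a $\beta$ fraction satisfy $|\omega^T\chi_j|\ge\beta/4\ge R/\kappa$. This is (A2).

Next fix $Y$, and let $U$ be spanned by at most $t$ of its columns. The variable $\|\mathcal P_{\Phi U}e_u\|_2^2$ has $p$th moment
$$\prod_{i=0}^{p-1}\frac{\dim U+2i}{m+2i}\le\Big(\frac{t+2p}m\Big)^p.$$
Take $p=\lceil2t\log(mn)\rceil$. By Markov's inequality, the variable exceeds $20t\log(mn)/m$ with probability at most $(mn)^{-2t}$. There are at most $mn^t$ pairs $(u,U)$. Hence (A3) holds with $\mu=20\log(mn)\le Q$, except with probability $1/n$. Now apply Theorem 1 conditionally on $A_0$. ∎

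## 5 Applications of the Theoretical Analysis

### 5.1 Recovery under Different Noises

#### 5.1.1 Sparse Element-wise Noises

Fix any matrix of error values, and add each of them independently with probability $\rho<\frac12$. Then (A4) holds with $\gamma=\frac12-\rho$. The values may be chosen with knowledge of $A_0$, and may imitate another union of subspaces.

The threshold $\frac12$ cannot be improved. If each entry of $X$ equals $a_{uj}$ or $-a_{uj}$ with equal probability, then $A_0$ and $-A_0$ are indistinguishable.

#### 5.1.2 Dense Noises with Symmetric Signs

Suppose that each entry is corrupted independently with probability $\rho<1$, and that both signs are equally likely. Then (A4) holds with $\gamma=(1-\rho)/2$. Theorem 2 therefore applies when only a $2m^{-c}$ fraction of the entries is clean.

Missing entries can be handled together with errors. Suppose that each entry of $X$ is observed independently with probability $p$. Fill the others with $\pm2\sigma_0$, using random signs. The resulting errors satisfy (A4) with $p\gamma$ in place of $\gamma$.

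#### 5.1.3 Additional Small Noises

Suppose that a fixed matrix with entries at most $\varepsilon$ in magnitude is also added to $X$, and count it as part of the error. By the triangle inequality, the bound in Lemma 1 decreases by at most $2\varepsilon$. The lemma is used only in (6) and (12), whose derivations leave slack of at least $2\lambda\sigma$ and $\delta/2$, respectively. Both therefore remain valid if $\varepsilon\le Q^{-34}\sigma$. So Theorem 1 holds unchanged when $\varepsilon\le Q^{-34-\ell}2^{-L}\sigma_0$.

### 5.2 Subspace Clustering at Full Rank

Once $A_0$ is recovered, any method for clean data can be applied to it. In particular, the two-step procedure advocated by Zhang et al. (2014) extends to full rank.

**Corollary 1.** *In Theorem 1, suppose that the subspaces are independent, that no column of $A_0$ is zero, and that $A_0$ is rational as in Remark 2. Then, with the same probability, the clusters are found exactly in polynomial time. They are the connected components of the graph of non-zero entries of $A_0^\dagger A_0$.*

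*Proof.* By Remark 2, we obtain $A_0$ exactly. For independent subspaces, the projection $A_0^\dagger A_0$ onto the row space has no non-zero entry between different clusters (Costeira and Kanade, 1998).

Suppose that a cluster $C$ is disconnected. Take a component $J\subset C$ with $\#J\le\#C/2$. The projection is block diagonal with respect to $J$, so the row space is closed under setting all coordinates outside $J$ to zero. Since the columns are non-zero, some $w^TA_0$ is non-zero and supported on $J$. This contradicts (A2). ∎

**Remark 4.** Incoherence of each individual subspace cannot replace (A3). Consider the lines spanned by $(1,1,\dots,1)^T$ and $(-1,1,\dots,1)^T$. Both are perfectly incoherent, but an error that flips the first entry of a sample moves it to the other line.

## Conclusion and Future Work

Low total rank is not needed to correct gross errors efficiently. It can be replaced by low rank within each of many unknown clusters, together with spread and local incoherence. No lower bound on the angles is required, and the tolerable error fraction is optimal. R-PCA and the models equivalent to it fail on such data once the rank is full.

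Three questions remain. The exponent $c$ in Theorem 2 is very small, whereas R-PCA handles one subspace of nearly linear dimension, and we do not know how far this gap can be closed. Our proof uses the independence of the errors, so it does not cover an adversary who chooses their values after seeing all corrupted positions. Finally, it is open whether a single convex program can achieve the same guarantee.
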